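# Flexible Inexact Restoration with Exact Weighted-Sum Minimization Can Need Triply Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bueno, Haeser and Martínez apply a flexible Inexact Restoration (IR) method to find the weighted-sum solution of a multiobjective problem that is nearest to a given point. Restoration consists of minimizing the weighted sum with fixed weights. We show what this can cost when the objectives are nonconvex. We assume exact minimization, bounded multiplier estimates, sufficient decrease parameters bounded away from one, and a start at the given point.

There are two separable quartics in $n$ variables, with coefficients of polynomial magnitude, on which the method, started with equal weights, needs more than $2^{2^{n-1}}$ iterations to pass its stopping test. This holds whichever local minimizers the restoration returns. With global minimization and nonseparable quartics with $O(n)$-bit coefficients, it needs more than $2^{2^{2^{n-3}}}$ iterations. Both bounds hold for all tangent directions and step lengths. With three objectives, global minimization and safeguarded gradient or Newton directions, the method may have no stationary cluster point. Under a regularity condition and the usual requirements on the steps, this cannot happen with two objectives.

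**Key words:** Inexact Restoration, Lower Bounds, Penalty Parameter, Multiobjective Optimization, Bilevel Programming.

**AMS Subject Classification:** 90C30, 90C29, 90C60, 65K05.

## 1 Introduction

Inexact Restoration methods [1, 2, 3] alternate between reducing infeasibility and reducing the objective function along a tangent set. The user chooses the procedure for the first task. In bilevel programming the natural choice is to solve the lower-level problem [4, 5].

Bueno, Haeser and Martínez [6] developed this idea for multiobjective constraints. Let $\Delta$ be the unit simplex of $\mathbb R^q$ and let $F(u,w)=\sum_{i=1}^q w_if_i(u)$, with $u\in\mathbb R^n$. Let $Z(w)$ be the set of global minimizers of $F(\cdot,w)$. Given $c\in\mathbb R^n$, their problem is

$$\text{Minimize }\ \varphi=\tfrac12\|u-c\|^2\quad\text{subject to}\quad u\in Z=\bigcup_{w\in\Delta}Z(w).\tag{1}$$

With $x=(u,w)$ and $h=\nabla_uF$, the IR method is applied to

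$$\text{Minimize }\ \varphi(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega=\mathbb R^n\times\Delta .\tag{2}$$

The restored point $y^{k+1}$ is obtained from $x^k$ by minimizing $F(\cdot,w^k)$.

The convergence theorem of [6] assumes that, for some unknown $\beta$, the Lagrangian satisfies

$$L(y^{k+1},\lambda^{k+1})-L(x^k,\lambda^k)\le\beta\|h(x^k)\|\quad\text{for all }k.\tag{3}$$

A distinctive feature of the method is that (3) is never tested. Section 5 of [6] asserts that being able to minimize weighted sums is enough to obtain a point satisfying the L-AGP optimality condition [7]. The experiments, all with two objectives, include 300 successful runs on random separable quartics.

Later work on IR established $O(\varepsilon^{-2})$ complexity under a condition of type (3) [8], stronger optimality conditions [9], and a more general framework [10]. It has long been known that the minimizer of a nonconvex lower-level problem can jump, so that solutions of a bilevel problem need not be KKT points of its first-order reformulation [11]. General hardness results for bilevel programming are given in [12]. We know of no earlier lower bound for the effect of such jumps on IR.

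This work proves three results for the method with exact restoration, which is stated precisely in Section 2.

1. On suitable problems with two objectives, $N$ jumps force more than $2^{2^{N+1}}$ iterations. Separable quartics give $N=n-2$ for any local minimization, and general quartics give $N=2^{n-3}-1$ for global minimization. With global minimization and the usual steps, these runs satisfy (3) and converge to the global solution. Thus the theorem of [6] cannot be supplemented by an iteration bound that is even doubly exponential in $n$ for data with $O(n)$-bit coefficients.
2. With two objectives, global minimization, the usual steps and a regularity condition, all cluster points are stationary for (1), whether or not (3) holds.
3. With three objectives this is false for safeguarded gradient and Newton directions. The L-AGP assertion above also fails without (3).

The lower bound comes from two effects. As in the Maratos effect [13], a curved constraint limits the steps to the order of the penalty parameter $\theta$, so the infeasibility settles at order $\theta^2$. If restoration then raises $\varphi$ by a fixed amount, the new penalty parameter must be of the order of that infeasibility. In effect, each jump squares $\theta$.

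Section 2 states the method. The lower bound is proved in Section 3 and applied to quartics in Section 4. Section 5 treats convergence with two objectives, and Section 6 gives the example with three. Section 7 contains the conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm and $P_X$ is the projection onto $X$.
- A vector $d$ is *tangent* at $y$ if $\nabla h(y)^Td=0$ and its weight components add up to zero.
- A point $u\in Z$ is *stationary* for (1) if $(u-c)^Te\ge0$ for all $e$ in the Bouligand tangent cone to $Z$ at $u$.
- When $q=2$ we describe the weights by $a=w_2-w_1\in[-1,1]$.

## 2 Basic Method

We assume that the $f_i$ are of class $C^3$. Define

$$L(x,\lambda)=\varphi(x)+\lambda^Th(x),\qquad \Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|,$$

and write $L_k=L(x^k,\lambda^k)$ and $H_k=\|h(x^k)\|$. Fix $r\in(0,1)$ and $\Lambda\ge0$, and put $\mu=(1-r)/2$.

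The following is the algorithm of [6] with exact restoration and with the initialization used in its experiments. Directions and step lengths are left free.

**Algorithm 2.1.**

**Step 0. Initialization.** Take $x^0=(c,w^0)$, $\lambda^0=0$ and $\theta_{-1}\in(0,1)$. We assume that $H_0>0$.

**Step 1. Restoration.** If $H_k=0$, set $y^{k+1}=x^k$. Otherwise set $y^{k+1}=(u,w^k)$, where $u$ is a local minimizer of $F(\cdot,w^k)$. The restoration is called *global* if $u$ always belongs to $Z(w^k)$.

**Step 2. Multipliers.** Choose $\lambda^{k+1}$. The subvector corresponding to the components of $h$ that are not affine on $\Omega$ must have norm at most $\Lambda$.

**Step 3. Direction.** Choose $d^k$ tangent at $y^{k+1}$, with $y^{k+1}+d^k\in\Omega$, and with $\nabla\varphi(y^{k+1})^Td^k<0$ unless $d^k=0$.

**Step 4. Penalty parameter.** Choose $0\le s_k\le r_k\le r$. Let $\theta_k$ be the largest $\theta\in[0,\theta_{k-1}]$ such that

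$$\Phi(y^{k+1},\lambda^{k+1},\theta)\le\Phi(x^k,\lambda^k,\theta)-\tfrac{1-s_k}{2}H_k.\tag{4}$$

**Step 5. Step length.** Choose $t_k\in(0,1]$ so that $x^{k+1}=y^{k+1}+t_kd^k$ satisfies

$$L_{k+1}\le L(y^{k+1},\lambda^{k+1}),\qquad \Phi(x^{k+1},\lambda^{k+1},\theta_k)\le\Phi(x^k,\lambda^k,\theta_k)-\tfrac{1-r_k}{2}H_k.\tag{5}$$

With exact minimization and safeguarded multipliers, this covers the four variants tested in [6].

The affine components of $h$ vanish at $x^k$ for $k\ge1$, and $h(y^{k+1})=0$. Therefore

$$L_{k+1}\le\varphi(y^{k+1}),\qquad |L_k-\varphi(x^k)|\le\Lambda H_k.\tag{6}$$

Condition (4) is equivalent to

$$\theta\,[\varphi(y^{k+1})-L_k+H_k]\le\tfrac{1+s_k}{2}H_k,\tag{7}$$

and (5) implies

$$\theta_kL_{k+1}+(1-\theta_k)H_{k+1}\le\theta_kL_k+(1-\theta_k-\mu)H_k.\tag{8}$$

The stopping test of [6] requires a small value of

$$R_k=\max\{H_k,\ \|P_\Omega(x^k-\nabla L(x^k,\lambda^k))-x^k\|\}.$$

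We also use the L-AGP measure, which involves no multipliers:

$$\pi_k=\|P_{X_k}(y^{k+1}-\nabla\varphi(y^{k+1}))-y^{k+1}\|,\qquad X_k=\{y^{k+1}+d\in\Omega : d\text{ tangent at }y^{k+1}\}.$$

Suppose that $q=2$ and that $\nabla_u^2F(y^{k+1})$ is nonsingular. Then the tangent vectors are the multiples of a single vector $T$, normalized to increase $a$ by one. If $\varphi'=\nabla\varphi(y^{k+1})^TT<0$, then

$$\pi_k=\min\{|\varphi'|/\|T\|,\ (1-a^k)\|T\|\}.\tag{9}$$

## 3 Assumptions and Lower Bound

The first assumption will hold in all our examples.

**Assumption P1.** For some $D\ge16(1+\Lambda)/\mu$ we have $H_0\le2D$ and, for all $k\ge1$,

$$\varphi(x^k)\ge D^2/2,\qquad D^2/2\le\varphi(y^k)\le D^2.$$

Note that $D\ge32$. The second assumption describes a family of functions whose minimizer jumps $N$ times away from a target $c_v$. Let

$$g(v,a)=g_0(v)-a\,\ell^Tv,\qquad \psi(v)=\tfrac12\|v-c_v\|^2,$$

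where $g_0$ is a polynomial and $g(\cdot,a)$ is coercive for $a\in[-1,1]$. Let $S$ be the set of pairs $(v,a)$, $a\in[-1,1]$, such that $v$ is a local minimizer of $g(\cdot,a)$ (the *local case*), or such that $v$ is a global minimizer (the *global case*).

**Assumption P2.** The set $S$ is the disjoint union of the graphs of $C^1$ maps $v^{(i)}$ defined on intervals $J_i$, $i=0,\dots,N$, with $N\ge1$. We call these graphs *branches* and write $\psi_i=\psi\circ v^{(i)}$. There are $G\ge1$ and $0=\alpha_0<\dots<\alpha_N\le1/2$ such that:

- (a) On $S$, $\nabla^2g_0\succ0$ and $\psi\le G$. Moreover, $\|\ell\|\le G$ and $\|\nabla g_0(c_v)\|\le G$.
- (b) For $i<N$, $J_i\subset[-1,\alpha_{i+1})$ and $J_{i+1}\subset[\alpha_i+1/G,1]$.
- (c) $|\psi_i'|\le G$ on $J_i\cap[\alpha_i,1]$.
- (d) If $a\in J_i$, $a'\in J_{i+1}$ and $|a-a'|\le1/G$, then $\psi_{i+1}(a')\ge\psi_i(a)+1$.
- (e) In the global case, the $J_i$ are compact, consecutive ones share exactly one point, and $\nabla^2g_0\succeq I$ and $|\psi_i'|\le G$ on all of $S$.

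We append two scalar variables to $g$. Let

$$D=\lceil16(1+\Lambda)G/\mu\rceil,\qquad\varepsilon=D^{-4},\qquad M=13\varepsilon^{-2}.$$

For $u=(v,z,p)$ define

$$F=g(v,a)+M\left[\tfrac12(4+a)z^2-4z\right]+\tfrac12p^2-ap,\qquad c=(c_v,\,1,\,D+1).\tag{10}$$

Since $F$ is affine in $a$, it is the weighted sum of the two objectives obtained by setting $a=-1$ and $a=1$. We start with equal weights, $a^0=0$, and write $\omega_k=a^{k+1}-a^k$. In the global case we use global restoration.

Restored points have $z=4/(4+a)$ and $p=a$. A tangent step therefore changes $z$ by $-4\omega_k/(4+a^k)^2$. After that step, the component $M((4+a)z-4)$ of $h$ equals $-4M\omega_k^2/(4+a^k)^2$. Hence, whenever $|a^k|\le3$,

$$|\omega_k|\le\varepsilon\sqrt{H_{k+1}}.\tag{11}$$

In particular, $H_{k+1}=0$ only if $x^{k+1}=y^{k+1}$, so every $y^k$ lies on a branch. On branch $i$ the objective function is

$$\varphi_i(a)=\psi_i(a)+\tfrac12\left(\tfrac{a}{4+a}\right)^2+\tfrac12(D+1-a)^2.\tag{12}$$

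Assumption P1 holds for (10). Indeed, $G\le D/32$ and $D\le H_0\le D+1+G$. For $k\ge1$ we have $p=a\le1$ at both $x^k$ and $y^k$, and $\varphi(y^k)\le G+1+(D+2)^2/2\le D^2$.

We follow the iterations by means of a rescaled merit function, related to the one in the proof of [6, Lemma 3.2]:

$$E_k=\tau_kL_k+H_k,\qquad\tau_k=\theta_k/(1-\theta_k).$$

The next lemma shows that a jump reduces $E_k$ to the order of the current infeasibility.

**Lemma 3.1.** *Suppose that Assumption P1 holds, with any number of objectives. Then:*

1. *$\theta_k(1+\Lambda)\le\mu/4$ for all $k\ge0$.*
2. *$H_k\le E_k\le2D$ and $E_{k+1}\le E_k-\mu H_k$ for all $k\ge0$. Moreover, $\theta_k\le E_k$ for $k\ge1$.*
3. *If $k\ge1$ and $\varphi(y^{k+1})\ge\varphi(y^k)+1/2$, then $E_k\le3D^2H_k$.*

*Proof.* Since $L_0=0$, (7) gives $\theta_0D^2/2\le2D$. Thus $\theta_k\le4/D$, which proves item 1. Consequently $\tau_k\le8\theta_k/7$ and $\tau_k\Lambda\le1/7$.

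Dividing (8) by $1-\theta_k$, we obtain

$$\tau_kL_{k+1}+H_{k+1}\le E_k-\mu H_k.$$

We have $E_0=H_0\le2D$. Suppose that $E_k\le2D$. Since $L_{k+1}\ge-\Lambda H_{k+1}$, the last inequality gives $H_{k+1}\le4D$. Then (6) yields $L_{k+1}\ge D^2/2-4D\Lambda\ge1$. As $\tau_{k+1}\le\tau_k$, it follows that

$$\max\{\theta_{k+1},H_{k+1}\}\le E_{k+1}\le E_k-\mu H_k.$$

Item 2 follows by induction.

Under the hypothesis of item 3, (6) gives $\varphi(y^{k+1})-L_k\ge1/2$. Hence $\theta_k\le2H_k$ by (7), and $E_k\le(16D^2/7+1)H_k\le3D^2H_k$. ∎

For problem (10), inequality (11) and Lemma 3.1 give

$$|\omega_k|\le D^{-3}\le1/G.\tag{13}$$

Let $i(k)$ be the index of the branch that contains $y^{k+1}$, so that $a^k\in J_{i(k)}$. By P2(b) and (13), $i(0)=0$ and $i(k+1)\le i(k)+1$. Let $k_i$ be the first $k$ with $i(k)=i$, with $k_i=\infty$ if there is none.

**Lemma 3.2.** *Suppose that Assumption P2 holds and that Algorithm 2.1 is applied to (10) as above. If $k_{i+1}<\infty$, then*

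$$E_{k_{i+1}}\le E_{k_i}^2/D^2.$$

*Proof.* Write $K=k_{i+1}$ and $E=E_{k_i}$. We first show that many iterations precede the jump.

Let $j$ be the last index below $K$ with $a^j\le\alpha_i$. This index exists and satisfies $j+1\ge k_i$, because $a^0=\alpha_0$ and, for $i\ge1$, $a^{k_i-1}<\alpha_i$. For $j<k<K$ we have $a^k>\alpha_i$, and so $i(k)=i$ by P2(b).

By Lemma 3.1, $\theta_k\le E$ and $H_k\le E$ for $k\ge j+1$. Since $a^K-a^j\ge1/G$, (11) shows that $\nu=K-j$ satisfies

$$\nu\ge\frac1{G\varepsilon\sqrt E}\ge2.\tag{14}$$

We next show that the infeasibility decays during these iterations. Let $j+2\le k\le K-1$. Both $y^k$ and $y^{k+1}$ lie on the part of branch $i$ where $a\ge\alpha_i$. There $|\varphi_i'|\le2D$, by (12) and P2(c). Using also the convexity of $\varphi$ and the tangency of the step, we get

$$\varphi(y^k)-\varphi(y^{k+1})\le2D|\omega_{k-1}|,\qquad \varphi(y^{k+1})-\varphi(x^{k+1})\le-\varphi_i'(a^k)\,\omega_k\le2D|\omega_k|.$$

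By (6) and (11),

$$L_k-L_{k+1}\le2D\varepsilon\left(\sqrt{H_k}+\sqrt{H_{k+1}}\right)+\Lambda H_{k+1}.$$

Substituting in (8) and using item 1 of Lemma 3.1,

$$(1-\tfrac\mu4)H_{k+1}\le(1-\mu)H_k+2D\varepsilon E\left(\sqrt{H_k}+\sqrt{H_{k+1}}\right).$$

Put $\bar H=32D^2\varepsilon^2E^2/\mu^2$. For every $H\ge0$ we have $2D\varepsilon E\sqrt H\le\mu H/4+\mu\bar H/8$. Therefore

$$(1-\tfrac\mu2)(H_{k+1}-\bar H)\le(1-\tfrac{3\mu}4)(H_k-\bar H).$$

Thus the positive part of $H_k-\bar H$ is multiplied by at most $1-\mu/4$ in each of these $\nu-2$ iterations. Using $e^{-t}\le t^{-2}$ for $t>0$, then (14), and finally $D\ge16/\mu$, we obtain

$$H_K\le\bar H+2e^{-\mu\nu/4}E\le\bar H+\frac{32G^2\varepsilon^2E^2}{\mu^2}\le2\bar H\le\frac{E^2}{4D^4}.$$

Finally, $y^K$ lies on branch $i$ and $y^{K+1}$ on branch $i+1$. By P2(d), (12) and (13),

$$\varphi(y^{K+1})-\varphi(y^K)\ge1-2D|\omega_{K-1}|\ge1/2.$$

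Item 3 of Lemma 3.1 now gives $E_K\le3D^2H_K\le E^2/D^2$. ∎

**Theorem 3.1.** *Suppose that Assumption P2 holds. Apply Algorithm 2.1 to (10) with $a^0=0$, using global restoration in the global case. Let $\varphi^*$ be the optimal value of (1). Then, for all*

$$k\le(D/2)^{2^{N-1}},$$

*and in particular for all $k\le2^{2^{N+1}}$:*

1. *$a^k\le3/4$ and $\varphi(y^{k+1})\ge\varphi^*+1$.*
2. *$R_k\ge1/6$.*
3. *In the global case, $\pi_k\ge1/4$.*

*Proof.* For $k<k_N$ we have $a^k<\alpha_N\le1/2$. Suppose that $k_N<\infty$. Since $E_0/D^2\le2/D$, Lemma 3.2 gives

$$E_{k_N}/D^2\le(2/D)^{2^N}.$$

By (11) and Lemma 3.1, $|\omega_k|\le D^{-3}(2/D)^{2^{N-1}}$ for all $k\ge k_N-1$. Hence $a^k\le1/2+D^{-3}\le3/4$ in the stated range. It follows that $\varphi(y^{k+1})\ge D^2/2+D/4$, whereas $\varphi^*\le\varphi_N(1)\le D^2/2+G+1$. This proves item 1.

For item 2, note that $R_0\ge H_0\ge D$. Suppose that $k\ge1$ and $R_k<1/6$. Then, at $(x^k,\lambda^k)$, the derivatives

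$$\partial_pL=p-D-1+\lambda_p,\qquad\partial_zL=z-1+M(4+a)\lambda_z$$

have absolute value at most 1. Since $p\le1$ and, by (13), $|z-1|\le1/2$, we obtain $\lambda_p\ge D-1$ and $M|\lambda_z|\le1/2$. Therefore

$$\partial_aL=-\ell^T\lambda_v+Mz\lambda_z-\lambda_p\le G\Lambda+2-D\le-D/2.$$

The projection in the definition of $R_k$ then has $a=1$. Thus $R_k\ge(1-a^k)/\sqrt2>1/6$, a contradiction.

In the global case, $\|(v^{(i)})'\|=\|(\nabla^2g_0)^{-1}\ell\|\le G$, so $1\le\|T\|\le G+3\le D/2$. Moreover, $\varphi_i'\le G+1-D\le-D/2$. By (9),

$$\pi_k\ge\min\{1,\,1-a^k\}\quad\text{for all }k,\tag{15}$$

which proves item 3. ∎

**Remark.** In the global case $\nabla_u^2F\succeq I$ at every restored point, so the constraints of (2) are regular there. The exact multipliers, defined by $\nabla_uL=0$, satisfy the bound of Step 2 as soon as $\Lambda\ge\sqrt{2G}+1$. Thus the delay is not caused by degeneracy or by poor multiplier estimates.

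## 4 Quartic Polynomials that Satisfy the Assumptions

**Lemma 4.1.** *For $v\in\mathbb R^N$ let*

$$g_0(v)=\sum_{j=1}^N\left[\tfrac14v_j^4-\tfrac32v_j^2+(6j-3)v_j\right],\qquad\ell=12N(1,\dots,1),\qquad c_v=(-1,\dots,-1).$$

*Then Assumption P2 holds, in both the local and the global case, with $G=24N^3$ and $\alpha_i=i/(2N)$.*

*Proof.* Put $b_j=b_j(a)=12Na-6j+3$. The local minimizers are the solutions of $v_j^3-3v_j=b_j$ with $|v_j|>1$ for all $j$. A root below $-1$ exists if and only if $b_j<2$, and a root above $1$ exists if and only if $b_j>-2$.

Since $b_{j+1}=b_j-6$, the positive coordinates of a local minimizer are its first $i$ coordinates, for some $i$. This defines branch $i$, with

$$J_i=\{a\in[-1,1]: b_i>-2,\ b_{i+1}<2\},$$

where conditions on $b_0$ and $b_{N+1}$ are omitted. We have $b_j(\alpha_i)=6(i-j)+3$, and (b) follows.

From $|b_j|\le18N$ we get $|v_j|\le3N$ and $\psi\le8N^3$. The entries of $\nabla g_0(c_v)$ are $6j-1$. Hence (a) holds.

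Along a branch,

$$\frac{d}{da}\,\tfrac12(v_j+1)^2=\frac{4N}{v_j-1}.\tag{16}$$

On branch $i$ with $a\ge\alpha_i$, the positive coordinates have $b_j\ge3$ and therefore exceed 2. Thus $|\psi_i'|\le4N^2$, which proves (c).

Under the hypotheses of (d), $b_{i+1}(a)>-2-12N/G>-3$. Hence $a,a'>\alpha_i$, and coordinate $i+1$ moves from $(-2.2,-1)$ to $(1,\infty)$. Its contribution to $\psi$ increases by at least $2-0.72$. By (16), the other contributions change by at most $4N^2/G\le1/6$ in total. This proves (d).

The global minimizers are obtained by restricting $J_i$ to $\{b_i\ge0,\ b_{i+1}\le0\}$, which preserves (a)–(d). There $|v_j|\ge\sqrt3$, so $\nabla^2g_0\succeq6I$ and $|\psi_i'|\le6N^2$. This proves (e). ∎

Parametric zero-one problems can have exponentially many breakpoints [14]. We obtain the same behavior from a quartic whose minimizer counts in binary.

**Lemma 4.2.** *Let $m\ge1$, $N=2^m-1$ and $\kappa=(1,2,\dots,2^{m-1})$. For $v=(e,\zeta)\in\mathbb R^m\times\mathbb R$ let*

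$$g_0(v)=(200N^2)^2\sum_{j=1}^me_j^2(1-e_j)^2+\tfrac12(\zeta-\kappa^Te)^2+\tfrac12\zeta^2,$$

*with $\ell^Tv=2N\zeta$ and $c_v=(\tfrac12,\dots,\tfrac12,-4)$. Then Assumption P2 holds in the global case, with $G=25N^2$ and $\alpha_i=i/(2N)$.*

*Proof.* Put $b=2Na$. Minimization with respect to $\zeta$ gives $\zeta=(\kappa^Te+b)/2$. Up to a function of $b$ alone, it remains to minimize

$$\hat g(e,b)=(200N^2)^2\sum_je_j^2(1-e_j)^2+\tfrac14(\kappa^Te-b)^2.$$

Since $\hat g(0,b)\le N^2$, a global minimizer satisfies $|e_j(1-e_j)|\le1/(200N)$. So each $e_j$ is within $\eta=1/(100N)$ of 0 or 1. The rounded coordinates are the binary digits of an integer $i\in\{0,\dots,N\}$, which we take as the branch index. Then $|\kappa^Te-i|\le0.01$.

On the convex set where every $e_j$ is within $\eta$ of the corresponding digit of $i$, we have $\nabla^2g_0\succeq I$. Hence, for each $a$, there is at most one global minimizer with index $i$.

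If $e$ and $e'$ minimize $\hat g$ for $b<b'$, adding the two optimality inequalities gives $\kappa^Te\le\kappa^Te'$. So the index is nondecreasing in $a$. For $b=i$, the only minimizer is the digit vector of $i$. Since $S$ is compact, the $J_i$ are ordered compact intervals, consecutive ones share exactly one point, and $\alpha_i$ belongs only to $J_i$. Each $v^{(i)}$ has a compact graph and is therefore continuous. By the Implicit Function Theorem it is $C^1$, with $\|(v^{(i)})'\|\le2N$.

On $S$ we have $|\zeta|\le2N$ and $\|v-c_v\|\le7N$. Thus $\psi\le25N^2$ and $|\psi_i'|\le14N^2$. Also,

$$\|\nabla g_0(c_v)\|\le(4+N/2)\|\kappa\|+8+N/2\le13N^2.$$

This proves (a), (c), (e) and the first inclusion in (b).

Let $a\in J_{i+1}$, so that $b>i$. If $b\le i+1/2$, comparison with the digit vector of $i$ gives $|\kappa^Te-b|\le1/2$. Hence in all cases $b\ge i+0.49$, which proves the second inclusion in (b).

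Under the hypotheses of (d), we have $b'\ge b\ge0.49-2N/G\ge0.41$. Hence $\zeta\ge0$ and $\zeta'\ge\zeta+0.49$, so $\frac12(\zeta+4)^2$ increases by at least $1.96$. The other terms of $\psi$ change by at most $m\eta\le0.01$. This proves (d). ∎

Problem (10) has $n=N+2$ variables in the first family and $n=m+3$ in the second. Theorem 3.1 therefore gives our main result.

**Theorem 4.1.** *Let $r\in(0,1)$, $\Lambda\ge0$ and $n\ge4$. Consider Algorithm 2.1 started with equal weights.*

1. *There is an instance of (1) with two separable quartics on which every run has $R_k\ge1/6$ and $\varphi(y^{k+1})\ge\varphi^*+1$ for all $k\le2^{2^{n-1}}$.*
2. *There is an instance with two quartics on which every run with global restoration satisfies the same inequalities for all $k\le2^{2^{2^{n-3}}}$.*

*With global restoration, $\pi_k\ge1/4$ in both ranges. The data are integer multiples of $1/4$. They are bounded by a polynomial in $n$, $\Lambda$ and $1/(1-r)$ in item 1, and by a polynomial in $2^n$, $\Lambda$ and $1/(1-r)$ in item 2.*

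**Remark.** In the global case, the right endpoints of the branches $i<N$ are local minimizers of (1), but they are not KKT points of (2). The method may pass near them without stopping. The theorem bounds the time needed to pass the stopping test or to approach the global solution.

## 5 Convergence with Two Objectives

Convergence requires that the steps are not needlessly short. We use the requirements of [6].

**Assumption A.** There is $\sigma\in(0,1]$ such that, for all $k$,

$$\nabla\varphi(y^{k+1})^Td^k\le-\sigma\|d^k\|^2,\qquad\|d^k\|\ge\sigma\pi_k.$$

Moreover, either $t_k=1$, or some step length in $[t_k,10t_k]$ violates (5) or fails to decrease $L(\cdot,\lambda^{k+1})$ strictly.

The following lemma is a local version of [6, Lemmas 3.1 and 3.3].

**Lemma 5.1.** *Suppose that Assumption A holds and that $\{x^k\}$ and $\{y^k\}$ converge to a common point at which $\nabla_u^2F\succ0$. Then (3) holds for some $\beta$, and $\pi_k\to0$.*

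*Proof.* Near the limit, $F(\cdot,w)$ is uniformly strongly convex. Hence $\|y^{k+1}-x^k\|=O(H_k)$, and (3) holds for large $k$. Its left-hand side vanishes when $H_k=0$, so it holds for all $k$ after increasing $\beta$. By (7), $\theta_k\ge\min\{\theta_{-1},1/(2\beta+2)\}$.

For large $k$ the directions are bounded, because they are tangent and have bounded weight components. By Taylor's formula there is $C\ge1$ such that, for $t\in[0,1]$,

$$L(y^{k+1}+td^k,\lambda^{k+1})\le\varphi(y^{k+1})-(\sigma t-Ct^2)\|d^k\|^2,\qquad\|h(y^{k+1}+td^k)\|\le Ct^2\|d^k\|^2.$$

If $d^k\ne0$, every positive $t<\sigma\theta_k/C$ strictly decreases both $L$ and $\Phi$ from their values at $y^{k+1}$. By (4), such a $t$ satisfies (5). Therefore

$$t_k\ge\sigma\theta_k/(10C).\tag{17}$$

Since $t_kd^k\to0$, we get $d^k\to0$, and so $\pi_k\to0$. ∎

We can now show that the slow runs do converge, and that the exponent in Theorem 3.1 has the right order for our examples.

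**Theorem 5.1.** *Consider the global case of Theorem 3.1 and suppose that Assumption A holds. Then:*

1. *Condition (3) holds, and $\{x^k\}$ converges to the unique global solution of (1), with $a=1$.*
2. *For the two families of Section 4, $a^k>3/4$ after at most $(D/(\sigma\theta_{-1}))^{O(2^N)}$ iterations.*

*Proof.* Since $\varphi_i'<0$ and (15) holds, $a^k$ increases strictly as long as $a^k<1$. The restored points therefore eventually remain on one branch, and $\{x^k\}$ and $\{y^k\}$ have a common limit. Lemma 5.1 gives (3) and $\pi_k\to0$, so $a^k\to1$ by (15). Points with $a\le3/4$ are not optimal, as in the proof of Theorem 3.1, and $\varphi_N$ is strictly decreasing. This proves item 1.

For item 2, let $C$ denote quantities bounded by a fixed power of $D/(\sigma\theta_{-1})$. The dimension, the coefficients and the norms of the points $y^{k+1}+td^k$, $t\in[0,1]$, are such quantities. Since the degree is four and $\nabla^2_uF\succeq I$ on the branches, so are the Taylor constant in (17) and the second derivatives of the branches.

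While $a^k\le3/4$, (15) and (17) give $\omega_k\ge\theta_k/C$, and (11) gives $H_{k+1}\ge\omega_k^2$. The bracket in (7) never exceeds $D^2+2D$. Hence $\theta_0\ge1/C$ and $\theta_{k+1}\ge\theta_k^2/C$.

If $i(k+1)=i(k)$, then $\|y^{k+2}-x^{k+1}\|\le C\omega_k^2\le CH_{k+1}$. In this case (7) gives the better bound $\theta_{k+1}\ge\min\{\theta_k,1/C\}$. The branch changes at most $N$ times. Thus $\omega_k\ge C^{-2^{N+1}}$ while $a^k\le3/4$. ∎

For general problems with two objectives we use the following regularity condition.

**Assumption P3.** There are $-1=\xi_0<\dots<\xi_{N+1}=1$ such that the graph of $w\mapsto Z(w)$ is the disjoint union of the graphs of $C^1$ maps $u^{(i)}$ on $[\xi_i,\xi_{i+1}]$. At each point $y$ of this graph, $\nabla_u^2F(y)\succ0$, and $h(y+d)\ne0$ for every nonzero tangent $d$ with $y+d\in\Omega$.

**Theorem 5.2.** *Suppose that $q=2$, that the restoration is global, and that Assumptions P3 and A hold. Then the $u$-component of every cluster point of $\{x^k\}$ is stationary for (1).*

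*Proof.* By P3, every $y^k$ lies on the graph. The pairs $(y,d)$ with $y$ on the graph, $d$ tangent and $y+d\in\Omega$ form a compact set, so $\{L_k\}$ and $\{H_k\}$ are bounded. Write $\Phi_k=\Phi(x^k,\lambda^k,\theta_k)$. By (8),

$$\Phi_{k+1}\le\Phi_k-\mu H_k+(\theta_k-\theta_{k+1})|L_{k+1}-H_{k+1}|.$$

Summation gives $H_k\to0$. By compactness and P3, $x^k-y^k\to0$. In particular, $\omega_k\to0$.

No $u\in Z$ has $\nabla f_1(u)=\nabla f_2(u)=0$, since a change of the weights alone would then contradict P3. It follows that $u$ determines its weights and that $(u^{(i)})'\ne0$. So $Z$ is a disjoint union of regular simple arcs. Let $\varphi_i=\varphi\circ u^{(i)}$.

Suppose that a cluster point, lying on arc $i$ at $a^*$, is not stationary. By symmetry we may assume that $\varphi_i'(a^*)<0$ and $a^*<\xi_{i+1}$. Choose $\eta>0$ such that $a^*+2\eta<\xi_{i+1}$ and $\varphi_i'<0$ on the part of the arc where $|a-a^*|\le2\eta$. By (9) and Assumption A, every step from this part has $\omega_k>0$. Choose $K$ such that $y^{K+1}$ is on arc $i$, $|a^K-a^*|<\eta$, and $|\omega_k|<\eta$ for all $k\ge K$.

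If $k\ge K$ and $a^k\ge a^*+\eta$, then $a^{k+1}\ge a^*+\eta$, because either $a^k\ge a^*+2\eta$ or $\omega_k>0$. Since $a^*$ is a cluster point, we must have $a^k<a^*+\eta$ for all $k\ge K$. By induction, $a^k$ increases and the restored points remain on arc $i$. Thus $\{x^k\}$ and $\{y^k\}$ converge to the cluster point. Lemma 5.1 gives $\pi_k\to0$, which contradicts (9). ∎

## 6 Failure with Three Objectives

For $q=3$ we use the coordinates $a=3(w_1-w_2)$ and $b=w_1+w_2-2w_3$. The simplex becomes the triangle $\{b\le1,\ |a|\le b+2\}$, and equal weights correspond to $(0,0)$. We keep the notation $\omega_k=a^{k+1}-a^k$.

Let $D=16(1+\Lambda)/\mu$ and $M=13\varepsilon^{-2}$, with $\varepsilon\in(0,1)$ to be chosen. For $u=(v,z,\zeta,p)\in\mathbb R^4$ define

$$F=\tfrac14v^4-\tfrac32v^2-av+M\left[\tfrac12(4+a)z^2-4z\right]+\left[\tfrac12(4+b)\zeta^2-4\zeta\right]+\tfrac12p^2,\qquad c=(-1,1,0,D).\tag{18}$$

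This is a weighted sum of three coercive separable quartics. Its global minimizers are given by

$$v^3-3v=a,\quad|v|\ge\sqrt3,\qquad z=\frac4{4+a},\qquad\zeta=\frac4{4+b},\qquad p=0.$$

They form two sheets, one with $v<0$ and $a\le0$, and one with $v>0$ and $a\ge0$. On both, $|v|\le2.2$. The computation leading to (11) applies to $z$ and to $\zeta$, so both pointwise conditions of Assumption P3 hold. In particular, with global restoration every $y^k$ lies on a sheet.

As in [6], let $d^k$ minimize

$$\nabla\varphi(y^{k+1})^Td+\tfrac12d^TB_kd\tag{19}$$

over the tangent vectors $d$ with $y^{k+1}+d\in\Omega$. We allow $B_k$ to be any linear combination of the identity and a Hessian $\nabla^2L(y^{k+1},\lambda)$, provided that $0<d^TB_kd\le\sigma_{\max}\|d\|^2$ for all nonzero tangent $d$. This includes projected gradient directions and Newton directions safeguarded by a shift or by switching to the identity.

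**Theorem 6.1.** *Given $r$, $\Lambda$ and $\sigma_{\max}\ge1$, there is $\varepsilon>0$ with the following property. Apply Algorithm 2.1 to (18), with global restoration, directions (19), and initial weights satisfying $|a^0|\le\varepsilon^2$ and $|b^0|\le1/8$. Then the iterates are bounded and the weights converge. No cluster point is stationary for (1), and none satisfies the KKT or L-AGP conditions for (2).*

*Proof.* We have $h(x^0)=(2-a^0,Ma^0,-4,D)$, so $H_0\le2D$. For $k\ge1$, $p=0$ at $x^k$ and $y^k$, and $\varphi(y^k)\le D^2/2+12$. Thus Assumption P1 holds, and Lemma 3.1 and (11) apply. Let $W=\{|a|\le1/4,\ |b|\le1/4\}$.

*Directions.* Along the sheets, the derivatives of $\varphi$ are

$$\varphi_a=\frac1{3(v-1)}+\frac{4a}{(4+a)^3},\qquad\varphi_b=-\frac{16}{(4+b)^3}<0.$$

Hence $\varphi_a$ has the sign of $v$, and $|\varphi_a|\ge1/10$.

Let $T_a$ and $T_b$ be the coordinate tangent vectors. They move different components of $u$, and their weight components are $(1,-1,0)/6$ and $(1,1,-2)/6$. So they are orthogonal. On $\Omega$, the Lagrangian is a function of $(v,z,a)$ plus a function of $(\zeta,p,b)$. Therefore $T_a^TB_kT_b=0$. On $W$ we also have $\|T_a\|\le1$.

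For weights in $W$ and $d=d_aT_a+d_bT_b$, the function (19) thus becomes

$$\varphi_ad_a+\tfrac12\gamma d_a^2+\varphi_bd_b+\tfrac12\gamma'd_b^2,\qquad0<\gamma\le\sigma_{\max},\quad\gamma'>0.$$

Replacing a negative $d_b$ by zero preserves feasibility and lowers this value. So the minimizer has $0\le d_b\le5/4$. For this $d_b$, every $|d_a|\le1$ is feasible. Hence the optimal $d_a$ has the sign of $-v$, and $|d_a|\ge1/(10\sigma_{\max})$. Consequently, whenever $(a^k,b^k)\in W$, the sign of $\omega_k$ is opposite to that of $v$ at $y^{k+1}$, and

$$0\le b^{k+1}-b^k\le13\sigma_{\max}|\omega_k|.\tag{20}$$

*Length of the path.* Put

$$\rho=1-\frac{\mu}{3D^2},\qquad C=1+2\sqrt{2D}\sum_{j\ge1}\rho^{(j-2)/4},\qquad\varepsilon=\frac1{104\,\sigma_{\max}C}.$$

We show by induction that the weights remain in $W$. Suppose that $(a^k,b^k)\in W$ for all $k\le K$.

Call $k$ a *crossing* if $y^{k+1}$ and $y^{k+2}$ lie on different sheets, and let $n_1<n_2<\cdots$ be the crossings up to $K$. If $k\le K$ is not a crossing, then $|a^{k+1}|=|a^k|-|\omega_k|$. If it is, then $|a^{k+1}|\le|a^k|+|\omega_k|$. Summing,

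$$\sum_{k\le K}|\omega_k|\le|a^0|+2\sum_j|\omega_{n_j}|.\tag{21}$$

Over $W$ we have $\varphi\le D^2/2+1$ on the negative sheet, where $v\ge-1.8$, and $\varphi\ge D^2/2+3$ on the positive sheet. By items 2 and 3 of Lemma 3.1, each crossing $k<K$ from the negative to the positive sheet gives $E_{k+2}\le\rho E_{k+1}$.

At least $(j-2)/2$ crossings of this kind precede $n_j$. Therefore, by (11),

$$|\omega_{n_j}|\le\varepsilon\sqrt{E_{n_j+1}}\le\varepsilon\sqrt{2D}\,\rho^{(j-2)/4}.$$

By (21), $\sum_{k\le K}|\omega_k|\le C\varepsilon=1/(104\sigma_{\max})$. Together with (20), this gives $(a^{K+1},b^{K+1})\in W$ and completes the induction.

*Cluster points.* The path of the weights has finite length, so the weights converge to a point of $W$. Also $x^k-y^k\to0$, so $\{x^k\}$ is bounded and its cluster points lie on the sheets over that point.

From such a cluster point, increasing $b$ with $a$ fixed gives a smooth curve that is feasible for both (1) and (2). Along it, $\varphi$ has derivative $\varphi_b<0$. So the point is neither stationary for (1) nor a KKT point of (2).

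Since $\nabla_u^2F\succ0$ and the weights are positive, the gradients of the active constraints of (2) are linearly independent. Under this qualification L-AGP implies KKT [7], so L-AGP fails as well. ∎

Theorem 6.1 does not contradict the convergence theorem of [6], which assumes (3). It shows that exact global minimization of the weighted sums cannot replace that assumption.

## 7 Conclusions

The following table summarizes what has been proved for Algorithm 2.1.

| Objectives | Restoration | Steps | Outcome |
|---|---|---|---|
| Two separable quartics | Any local minimizer | Arbitrary | More than $2^{2^{n-1}}$ iterations may be needed |
| Two quartics | Global | Arbitrary | More than $2^{2^{2^{n-3}}}$ iterations may be needed |
| Two, satisfying P3 | Global | Assumption A | All cluster points are stationary |
| Three separable quartics | Global | Directions (19) | All cluster points may be nonstationary |

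The lower bounds place no restriction on the information used to compute the tangent steps. Better models, higher derivatives and exact line searches therefore cannot remove them. They come from the acceptance tests, combined with a penalty parameter that never increases.

Our proofs use exact restoration, and the instances depend on $r$ and $\Lambda$. They do not cover filter methods or rules that allow the penalty parameter to increase. We leave open whether a deliberately inexact minimization of the weighted sums can avoid the repeated squaring.
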